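# The Price of Near-Empirical Optimality in Offline Reinforcement Learning with Adaptively Chosen Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Planning in the empirical MDP solves $K$ offline tasks with $\tilde O(H^2\log K/d_m\epsilon^2)$ episodes when the rewards are fixed in advance. We let each reward depend on the policies returned earlier, and require these policies to be $\rho$-optimal in the empirical MDP. For stationary MDPs with $S\ge H$ states and small $d_m$ and $\epsilon$, the optimal episode complexity is
$$\tilde\Theta\left(\frac{H^2}{d_m\epsilon^2}\max\Big\{1,\ \min\Big\{S,\ KH,\ \Big(\frac{K\epsilon}{\rho}\Big)^{2/3},\ \frac{\epsilon}{\rho}\sqrt{\min\{S,K\}}\Big\}\Big\}\right).$$
The lower bound covers every learner and uses one round of adaptivity. In particular, a second task can already cost a factor $H$, and a statistically optimal learner must sometimes return policies that look far from optimal on its own data. The matching upper bound rests on a total variance inequality for lagged value functions. Exact planning is worse still: $O(\log n)$ tasks force the full reward-free factor $S$.

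## 1 Introduction

In offline reinforcement learning (RL), one batch of logged episodes has to serve every task that is later posed. The standard method estimates the transitions by counting and plans in the resulting empirical MDP.

Yin and Wang (2021) analyze this method for stationary MDPs with $S$ states, horizon $H$ and minimal occupancy $d_m$. Their *local class* consists of the policies within $\rho\le\sqrt{H/S}$ of the empirical optimum. Every such policy is $(\epsilon+\rho)$-optimal after $\tilde O(H^2/d_m\epsilon^2)$ episodes, to leading order. Serving $K$ fixed rewards multiplies this by $\log K$, and serving all rewards multiplies it by $S$.

They motivate multiple rewards by the practice of revising a reward after inspecting the result. A revised reward depends on the data through the earlier policies, so the $\log K$ bound does not cover it. One might hope to recover that bound by choosing carefully inside the local class. This leads to the question:

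> *How many episodes are needed if the policies must stay in the local class while the rewards adapt to them?*

We answer it up to logarithmic factors. For a fixed reward, the radius $\rho$ is an error to be minimized. For adaptive rewards it is the learner's room to conceal its sample, and shrinking it increases the true error.

### 1.1 Related works

**Offline and model-based RL.** The local class is due to Yin, Bai and Wang (2021). Cui and Yang (2020) bound the cost of finite-horizon plug-in planning with an extra factor of up to $H$, which Yin and Wang (2021) and Ren et al. (2021) remove from the leading term. Zurek and Chen (2026) give sharp bounds for near-empirically optimal policies in discounted MDPs. These results concern rewards that are independent of the data.

**Task-agnostic and reward-free problems.** Jin et al. (2020), Zhang et al. (2020), Li et al. (2023) and Ridel and Cohen (2026) treat a fixed list of rewards or all rewards at once. Our hard instance starts from the root-and-leaves design of Jin et al.

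**Adaptive data analysis.** Answering $Q$ adaptive statistical queries within $\alpha$ of both the sample mean and the population mean takes $\Omega(\sqrt Q/\alpha^2)$ samples (Nissim et al., 2018). Wang, Lei and Fienberg (2016) prove a related Gaussian bound, and Lyu and Talwar (2024) treat finite domains. These are the closest earlier results, and they correspond to our case $\rho=\epsilon$. Gribelyuk et al. (2026) study population accuracy alone. We use a Gaussian mechanism of that kind as a tool (Lemma D.1) and claim no novelty for its rate.

**Borrowed techniques.** The lower bound uses the boosting attack (Blum and Hardt, 2015) and the posterior shrinkage behind fingerprinting arguments (Bun et al., 2014). The upper bound uses mistake-driven updates (Hardt and Rothblum, 2010), holdout reuse (Dwork et al., 2015) and calibrated Gaussian noise (Russo and Zou, 2016; Feldman and Steinke, 2018). Dyadic decompositions in time appear in Dwork et al. (2010) and, for value iteration, in Chen, Lu and Zhang (2026).

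### 1.2 Our contribution

**A lower bound across radii.** Theorem 3.1 applies to all learners, including randomized ones with memory. It uses stationary rewards, and the learner reveals only policies. For $\rho=\epsilon$ the overhead is $\sqrt{\min\{S,K\}}$. Removing the overhead requires $\rho\gtrsim\epsilon\sqrt{\min\{S,K\}}$.

**A regime created by the horizon.** One policy can answer many questions about the same transition row, at different stages. This produces the terms $KH$ and $(K\epsilon/\rho)^{2/3}$. With two tasks and $\rho\le\epsilon/H^{3/2}$, the complexity is $\Omega(H^3/d_m\epsilon^2)$. The factor $H$ saved for one task is therefore lost on the second.

**A matching learner.** Theorem 4.1 attains the lower bound in every regime, after a polynomial burn-in.

**Failure of exact planning.** Theorem 5.1 shows that episodic data let $O(\log n)$ tasks force the factor $S$ when $\rho=0$. This is exponentially fewer tasks than are needed at an inverse-polynomial ratio $\rho/\epsilon$, when $H$ is fixed and $n$ is polynomial in $S$.

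## 2 Problem setup

**Episodic stationary RL.** There are $S$ states, $A$ actions, horizon $H$ and a stationary kernel $P$ with rows $P_{s,a}$. A task is a reward $r:\mathcal S\times\mathcal A\to[0,1]$. Policies are Markov and may be randomized and non-stationary. We write $V_h^\pi$ and $V_h^\star$ for values.

**Offline setting.** The learner has $n$ independent episodes from a behavior policy $\mu$. The class $\mathcal M_{d_m}$ contains the instances in which every pair has average occupancy
$$d^\mu(s,a):=\frac1H\sum_{h=1}^H\mathbb P_\mu(s_h=s,a_h=a)\ge d_m .$$
The kernel $\widehat P$ consists of the empirical transition frequencies, with uniform rows at unseen pairs. Hats denote values under $\widehat P$.

### 2.1 Adaptive task-agnostic learning

In round $i=1,\dots,K$, a *designer* submits a reward $r_i$ and the learner returns a policy $\pi_i$. The designer sees the earlier policies and may know the instance, but does not see the data.

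**Definition 2.1.** A run is *$(\epsilon,\rho)$-good* if, for every $i$ and under reward $r_i$,
$$\|V_1^\star-V_1^{\pi_i}\|_\infty\le\epsilon\qquad\text{and}\qquad\max_h\|\widehat V_h^\star-\widehat V_h^{\pi_i}\|_\infty\le\rho .$$

The second condition is membership in the local class of radius $\rho$. Put $K'=\min\{S,K\}$ and
$$\sigma=\frac{H}{\sqrt{nd_m}},\qquad x=\frac\sigma\rho,\qquad I(x)=\begin{cases}\min\{S,KH,Kx\},&x\ge1,\\ \max\{1,K'x^2\},&x<1.\end{cases}$$
Here $\sigma$ is the single-task error. We show that the best achievable $\epsilon$ is $\sigma\sqrt{I(x)}$ up to logarithms. Solving for $n$ gives Table 1.

| Rewards | Radius | Episodes, in units of $H^2/d_m\epsilon^2$ | Result |
|---|---|---|---|
| $K$ fixed | $0$ | $1$ | Yin and Wang |
| All | $0$ | $S$ | Yin and Wang |
| $K$ adaptive | $\rho\ge\epsilon\sqrt{K'}$ | $1$ | Theorems 3.1, 4.1 |
| $K$ adaptive | $\epsilon/\sqrt{K'}\le\rho\le\epsilon\sqrt{K'}$ | $\sqrt{K'}\,\epsilon/\rho$ | Theorems 3.1, 4.1 |
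| $K$ adaptive | $0<\rho\le\epsilon/\sqrt{K'}$ | $\min\{S,KH,(K\epsilon/\rho)^{2/3}\}$ | Theorems 3.1, 4.1 |
| $\Theta(\log n)$ adaptive | $0$ | $S$ | Theorem 5.1 |

*Table 1. Complexities up to logarithms for sufficiently small $\epsilon$, with $\epsilon/\rho$ fixed when $\rho>0$.*

## 3 Statistical hardness for near-empirically optimal learners

**Theorem 3.1 (Minimax lower bound).** There are universal constants $c,C>0$ with the following property. Let $K\ge2$, $A\ge3$, $S\ge H\ge32$, and
$$d_m\le\frac1{SAH\log(SA)},\qquad nd_m\ge CS,\qquad 0\le\rho\le\frac{cH}{\sqrt S}.$$
For every learner there are an instance in $\mathcal M_{d_m}$ and a designer such that, with probability at least $1/30$, the run is not $\big(c\sigma\sqrt{I(x)},\rho\big)$-good.

For large $H$, this range of radii contains the whole range $\rho\le\sqrt{H/S}$ of Yin and Wang. The designer fixes all rewards but one in advance. It uses the unknown transition probabilities only to set one scalar in the last reward.

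*Proof sketch.* A root state exits rarely to one of $2k$ leaves, and the leaves feed two deterministic cycles. A stationary reward on the cycles makes the vector of leaf values pass through $m$ sign patterns as the remaining time varies. The root's decisions then answer $m$ questions about the exit distribution.

Values change by at most one per stage, so the patterns have amplitude of order $H/m$. A $\rho$-optimal policy must answer informatively as long as $m\lesssim\sigma/\rho$. The last reward combines the answers into a direction in which the empirical and true exit distributions differ, and no policy is then good for both. Appendix A gives the full proof. ∎

## 4 Optimal trade-off via multiscale noisy planning

### 4.1 The planner

A pilot sample of about $n^{2/3}$ episodes gives an empirical kernel $P^0$. For a reward $r$, let $U_t$ be the optimal $t$-step value under $P^0$, with $U_t=0$ for $t\le0$. For powers of two $b$, define
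$$\bar U_t^b=\frac1b\sum_{i=0}^{b-1}U_{b\lfloor t/b\rfloor-i},\qquad D_t^b=\bar U_t^b-\bar U_t^{2b}.$$
For $0\le t<H$ we have $U_t=\sum_{b\le H}D_t^b$. The piece $D_t^b$ depends only on $\lfloor t/b\rfloor$ and vanishes for $t<b$, so scale $b$ has at most $H/b$ pieces.

The learner estimates each $P_{s,a}D_t^b$ once, with more relative noise at finer scales (Appendix B.3). Summing gives an estimate $y_h(s,a)$ of $P_{s,a}U_{H-h}$. The learner returns the policy found by backward induction for the kernel $P^0$ and the stage rewards
$$r+y_h-P^0U_{H-h}.\tag{1}$$

### 4.2 Main result

**Theorem 4.1 (Matching upper bound).** Let $0<x<\infty$ and $\rho=\sigma/x$. Suppose $n$ exceeds a fixed polynomial in $S,A,H,1/d_m,1/\delta,x$ and $\log K$. For every instance in $\mathcal M_{d_m}$ and every designer, with probability at least $1-\delta$ the run is $(\epsilon,\rho)$-good with
$$\epsilon=\sigma\sqrt{I(x)}\cdot\operatorname{polylog}(SAHK/\delta).$$

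### 4.3 Total variance of lagged values

The usual total variance bound (Azar et al., 2013) is $H^2$. Fine scales can tolerate more noise because a difference at lag $\ell$ has total variance $O(\ell^2)$, whatever the horizon.

**Lemma 4.2.** Suppose $\pi$ is at most $1$-suboptimal under $P^0$ from state $s$ at stage $h_0$. Then, along its trajectory under $P^0$ and for every integer $\ell\ge1$,
$$\mathbb E\sum_{h=h_0}^H\operatorname{Var}_{P^0_{s_h,a_h}}(U_{H-h}-U_{H-h-\ell})\le4\ell^2 .$$

*Proof.* By induction, $0\le U_{t+1}-U_t\le1$. The left inequality is Lemma 4.4 of Yin and Wang. Hence $Y_t:=U_t-U_{t-\ell}\in[0,\ell]$.

Put $t=H-h$ and $\Delta_h=U_{t+1}(s_h)-r(s_h,a_h)-P^0_{s_h,a_h}U_t\ge0$. The hypothesis says that $\mathbb E\sum_h\Delta_h\le1$. Since $U_{t+1-\ell}(s)\ge r(s,a)+P^0_{s,a}U_{t-\ell}-\mathbf 1\{t<\ell\}$ for all $(s,a)$,
$$Y_{t+1}(s_h)\le P^0_{s_h,a_h}Y_t+\Delta_h+\mathbf 1\{t<\ell\}.$$
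Therefore
$$\operatorname{Var}_{P^0_{s_h,a_h}}(Y_t)\le P^0_{s_h,a_h}Y_t^2-Y_{t+1}(s_h)^2+2\ell\big(\Delta_h+\mathbf 1\{t<\ell\}\big).$$
In expectation the first two terms telescope to a nonpositive number, because $Y_0=0$. The rest sums to at most $2\ell(1+\ell)$. ∎

## 5 Further discussion: exact planning on episodic data

Theorem 4.1 does not extend to $\rho=0$, which is the planner that Yin and Wang use for multiple tasks.

**Theorem 5.1.** Let $S,A,H,d_m$ be as in Theorem 3.1. Let $n$ exceed a fixed polynomial in $1/d_m$, and let $K\ge4\log_2n+5$. There are an instance in $\mathcal M_{d_m}$ and a designer such that every learner's run fails to be $(c\sigma\sqrt S,0)$-good with probability at least $1/30$.

The cause is conservation of flow. In episodic data, the transitions out of one row affect the sample sizes of many other rows. These sizes appear as denominators in $\widehat P$, and exactly optimal policies reveal all of them in parallel (Appendix C).

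## 6 Conclusion and future works

The guarantees for the local class and for many tasks do not combine once rewards adapt. The loss in accuracy is $\sqrt{I(x)}$, up to logarithms. Two questions remain.

**On the burn-in.** The lower bound holds once $nd_m\gtrsim S$, but the upper bound needs a larger polynomial sample size.

**Fewer states and denser coverage.** Our cycles need $S\ge H$ and $d_m\le1/(SAH\log(SA))$. Theorem 4.1 needs neither condition, and we do not know whether it is tight without them.

# Appendix

## A Proof of the minimax lower bound

We shift rewards to $[-1/2,1/2]$, which changes no suboptimality. Write $\nu=nd_m$. The universal constants $c,C$ may change from line to line.

### A.1 The instance

Let $m\le H/32$ and $g\le S/(4m)$ be powers of two. Put $k=gm$ and $L=\lfloor H/(8m)\rfloor\ge4$. There are three kinds of states.

- **The root $o$.** Action *go* moves, with probability $1/H$, to a leaf drawn from a distribution $q$. In every other case the state remains $o$.
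- **Leaves $(j,b)$**, with $j=(j_1,j_2)\in[g]\times\mathbb Z_m$ and $b=\pm1$. Action $a=\pm1$ enters the cycle state $(j_2L,a)$ with probability $1/L$ and otherwise remains. The other actions, called *stay*, always remain.
- **Cycle states $(y,a)\in\mathbb Z_{mL}\times\{\pm1\}$.** Every action moves to $(y+1,a)$.

This uses $1+2k+2mL\le S$ states, and we pad with absorbing ones. The initial state is uniform.

At stage 1, $\mu$ plays uniformly outside the root. At the root it plays *go* with probability $SHd_m$ and divides the rest equally. Afterwards it keeps the root and the leaves in place. Thus $d^\mu(o,go)=d_m$, and all other occupancies are at least $1/(SAH)$.

Let $M\sim\mathrm{Bin}(n,d_m)$ count the observed exits from the root. Let $\hat q$ be their empirical distribution and $\hat p$ the empirical exit probability. Put $\theta_j=q(j,+1)-q(j,-1)$, and define $\hat\theta$ from $\hat q$ in the same way.

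Let $\mathcal E$ be the event that every pair is observed, $\nu/2\le M\le2\nu$, and
$$|H\hat p-1|,\quad\|\hat\theta-\theta\|_2,\quad|L\hat p'-1|\ \le\ C_0/\sqrt\nu\tag{2}$$
for every empirical entry probability $\hat p'$ at a leaf.

For large $C_0$, we have $\mathbb P(\mathcal E)\ge0.998$ for every $q$. The root bounds follow from Chebyshev's inequality and $\mathbb E[\|\hat\theta-\theta\|_2^2\mid M]\le1/M$. The other stage-1 visit and entry counts are binomial with means at least $n/(SAL)\ge\nu\log(SA)$, so Chernoff's bound and a union bound apply.

If a policy plays *go* with probability $\alpha_h$ at stage $h$, it exits at that stage with probability
$$e_h(\alpha)=\frac{\alpha_h}H\prod_{h'<h}\Big(1-\frac{\alpha_{h'}}H\Big).$$
Let $\hat e_h$ be the empirical counterpart. Coupling the two chains shows that, on $\mathcal E$,
$$\textstyle\sum_h|\hat e_h(\alpha)-e_h(\alpha)|\le2C_0/\sqrt\nu\quad\text{for all }\alpha.\tag{3}$$

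### A.2 The probing tasks

Let $W$ be a $g\times g$ Hadamard matrix. Let $\chi\in\{\pm1\}^{\mathbb Z_m}$ be the Rudin–Shapiro sequence, which satisfies $|\sum_{l=0}^{m-1}\chi_lz^l|\le\sqrt{2m}$ for $|z|=1$ (Rudin, 1959). Define
$$w_{il}(j)=W_{ij_1}\chi_{j_2+l},\qquad i\in[g],\ l\in\mathbb Z_m.$$
The $k\times k$ matrix with rows $w_{il}$ is the tensor product of $W$ and a row-permuted circulant. Its operator norm is therefore at most $\sqrt{2k}$. Put $\mathcal R=\sum_{i,l}\langle w_{il},\theta\rangle_+$.

**Lemma A.1.** There are $g$ rewards and a map from the returned policies to a vector $\psi$ with $\|\psi\|_2\le\sqrt2k$, neither depending on $q$, such that the following holds on $\mathcal E$. If all $g$ policies are $\tau$-optimal from $o$ at stage 1 under $P$, or all are under $\widehat P$, then
$$\langle\psi,\theta\rangle\ge\mathcal R/1800-k\tau/L-Ck/\sqrt\nu .$$

*Proof.* **Step 1: rewards.** Let $\varphi(0)=0$ and $\varphi(u)=\frac L{100}\sin^2\frac{\pi(u-1)}{L-1}$ for $1\le u<L$. On $\mathbb Z_{mL}$ define
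$$\Psi(lL+u)=\chi_l\varphi(u),\qquad\Phi(y)=\Psi(y)+L\big(\Psi(y+1)-\Psi(y)\big).$$
The function $\Psi$ samples a $C^1$ function with $|\Psi'|\le0.05$ and $|\Psi''|\le0.36/L$ almost everywhere. Hence
$$|\Phi-\Psi|\le0.05L,\qquad|\Phi|\le0.06L,\qquad|\Phi(y+1)-\Phi(y)|\le1/2.$$
Both $\Psi$ and $\Phi$ vanish at multiples of $L$.

In task $i$, the root earns $0$ and cycle state $(y,a)$ earns $a(\Phi(y+1)-\Phi(y))$. At leaf $(j,b)$, the designated action $a=bW_{ij_1}$ earns $0$ and all other actions earn $-1/2$.

**Step 2: leaf values.** The $t$-step value of $(j_2L,a)$ is $a\Phi(j_2L+t)$. In both MDPs the entry probabilities lie in $[1/(2L),2/L]$.

Suppose a leaf's optimal $t$-step value has magnitude at most $0.06L$. Every action's continuation value then differs from it by at most $(2/L)(0.12L)=0.24$. So the designated action is optimal with $t+1$ steps left, and the magnitude bound persists by convexity. By induction, the designated action is always optimal.

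Since $\Psi(y+1)=(1-1/L)\Psi(y)+\Phi(y)/L$, the true $t$-step value of $(j,b)$ is $bf_{it}(j)$, where
$$f_{it}=\varphi(t\bmod L)\,w_{i,\lfloor t/L\rfloor}.$$
The error $d_t$ of the empirical leaf value satisfies $|d_{t+1}|\le(1-\hat p')|d_t|+0.05L|\hat p'-1/L|$. By (2), $|d_t|\le CL/\sqrt\nu$.

**Step 3: root values.** With optimal play at the leaves, the true value of the root policy $\alpha$ is
$$v_i(\alpha)=\sum_he_h(\alpha)\langle f_{i,H-h},\theta\rangle .$$
Let $\hat v_i$ be its empirical counterpart.

A complete block of $\varphi$ sums to $L(L-1)/200$. In $[0,H)$, each residue $l$ has at least $H/(2mL)$ complete blocks and meets at most $2H/(mL)$ blocks. Thus
$$\frac L{600m}\le\frac1H\sum_{t<H:\ \lfloor t/L\rfloor\equiv l}\varphi(t\bmod L)\le\frac Lm.\tag{4}$$
Play *go* exactly when $\langle f_{i,H-h},\theta\rangle>0$. At those stages $e_h\ge1/(3H)$, so
$$\sum_i\max_\alpha v_i(\alpha)\ge\frac{L\mathcal R}{1800m}.$$
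By Step 2, (2)–(4) and the operator norm bound,
$$\sum_i\sup_\alpha|\hat v_i(\alpha)-v_i(\alpha)|\le\frac{CgL}{\sqrt\nu}+\frac Lm\sum_{i,l}|\langle w_{il},\hat\theta-\theta\rangle|\le\frac{C'gL}{\sqrt\nu}.$$

Let $\alpha^i$ be the root policy returned in task $i$. Suboptimal play at the leaves only lowers the value. Under either hypothesis, therefore,
$$\sum_iv_i(\alpha^i)\ge\frac{L\mathcal R}{1800m}-g\tau-\frac{2C'gL}{\sqrt\nu}.$$
Set $\psi=\frac mL\sum_{i,h}e_h(\alpha^i)f_{i,H-h}$. Multiplying the last display by $m/L$ gives the claimed inequality. By (4), $\psi$ is a combination of the $w_{il}$ with coefficients in $[0,1]$, so $\|\psi\|_2\le\sqrt{2k}\sqrt k$. ∎

### A.3 The last task

**Lemma A.2.** For $u\in[-1,1]^k$ and $\Gamma\in[0,2]$, there is a reward depending only on $u$, $\Gamma$ and $\langle u,\theta\rangle$ with the following property. Suppose every pair is observed, (3) holds, and $\langle u,\hat\theta-\theta\rangle\ge\Gamma$. Then the true and empirical suboptimalities of any policy at $o$ sum to at least $\Gamma H/100$.

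*Proof.* Give reward $bu_j/4$ to staying at $(j,b)$. Give $-1/2$ to the other leaf actions and to the cycles. Give $(\langle u,\theta\rangle+\Gamma/2)/4$ to the root.

Let $T(\alpha)=\sum_he_h(\alpha)(H-h)$ be the expected time spent after leaving the root, and define $\hat T$ likewise. Both are maximized at $\alpha=\mathbf 1$, and $T(\mathbf 1)\ge H/8$.

Comparison with never leaving shows that the true suboptimality is at least $\frac\Gamma8T(\alpha)$. Comparison with always playing *go* shows that the empirical suboptimality is at least $\frac\Gamma8(\hat T(\mathbf 1)-\hat T(\alpha))$. By (3), their sum is at least
$$\frac\Gamma8\Big(\frac H8-\frac{4C_0H}{\sqrt\nu}\Big)\ge\frac{\Gamma H}{100}.\qquad∎$$

### A.4 Proof of Theorem 3.1

**Step 1: the single-task bound.** Take $k=1$ and $\theta=\pm c/\sqrt\nu$. Use the reward of Lemma A.2 with $u=1$, but with root reward $0$. The suboptimalities of any policy in the two instances sum to at least $|\theta|H/32$. The two data laws have KL divergence $O(\nu\theta^2)$. Le Cam's method gives an error $\Omega(\sigma)$ with probability at least $1/4$.

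This proves the theorem when $I(x)$ is bounded by a constant. It now suffices to fix $\epsilon\ge\sigma$ and construct an event of probability $1/30$ on which a good run implies $\epsilon\ge c\sigma\sqrt{I(x)}$.

**Step 2: parameters and prior.** Let $m$ and $g$ be the largest powers of two with
$$m\le\min\{\max\{x,1\},H/32\},\qquad g\le\min\{K-1,S/(4m)\}.$$
Then $k\ge cI(x)$ if $x\ge1$, and $k\ge cK'$ if $x<1$. For a small constant $c_1$, put
$$\tau=\min\{\epsilon,\rho\},\qquad B=c_1\min\{\nu,L^2/\tau^2\}.$$
We have $L/\tau\ge\sqrt\nu/16$ if $x\ge1$, and $L/\tau\ge H/(16\rho)$ otherwise. The assumptions on $\nu$ and $\rho$ therefore ensure $B\ge2k$.

Draw $q$ from the Dirichlet law with all $2k$ parameters equal to $B/(2k)$. Each $\langle w_{il},\theta\rangle$ is distributed as $2\,\mathrm{Beta}(B/2,B/2)-1$. It is symmetric, with second moment $1/(B+1)$ and fourth moment at most $3/(B+1)^2$. Hölder's inequality gives
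$$\mathbb E\mathcal R\ge\frac k{2\sqrt{3(B+1)}},\qquad\mathbb E\mathcal R^2\le\frac{k^2}{2(B+1)}.$$
By Paley–Zygmund, $\mathcal R\ge k/(10\sqrt B)$ with probability at least $1/24$.

Also, $\theta_j$ is the product of $q(j,+1)+q(j,-1)$ and an independent symmetric Beta variable. Their moments give $\mathbb E\theta_j^4\le6/(kB)^2$. Hence $\|\theta\|_4\le C(kB^2)^{-1/4}$ with probability at least $0.999$.

**Step 3: a bounded correlated vector.** The designer submits the $g$ probing tasks. On $\mathcal E$ and the two events of Step 2, a good run gives $\langle\psi,\theta\rangle\ge ck/\sqrt B$ by Lemma A.1, provided $c_1$ is small.

Let $u$ be $\psi/(C_1\sqrt k)$ clipped coordinatewise to $[-1,1]$. At most $2k/C_1^2$ coordinates are clipped, so
$$C_1\sqrt k\,\langle u,\theta\rangle\ge\langle\psi,\theta\rangle-\|\psi\|_2\Big(\frac{2k}{C_1^2}\Big)^{1/4}\|\theta\|_4\ge\Big(c-\frac C{\sqrt{C_1}}\Big)\frac k{\sqrt B}.$$
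For a large constant $C_1$, this yields $\langle u,\theta\rangle\ge c\sqrt{k/B}$.

**Step 4: shrinkage.** The vector $u$ is a function of the data and the learner's coins. Given these, $q$ is Dirichlet with total parameter $M+B$. So $\langle u,\theta\rangle$ has conditional mean $\frac M{M+B}\langle u,\hat\theta\rangle$ and conditional variance at most $1/(M+B+1)$.

By Chebyshev's inequality, outside a further event of probability $0.001$,
$$\langle u,\hat\theta-\theta\rangle\ge\frac BM\langle u,\theta\rangle-\frac C{\sqrt\nu}\ge\frac{c\sqrt{kB}}\nu-\frac C{\sqrt\nu}=:\Gamma .$$
Here $\Gamma\le2$. If $\Gamma>0$, the designer submits the task of Lemma A.2. In either case, on an event of probability at least $1/24-0.004>1/30$, a good run implies
$$\epsilon+\rho+C\sigma\ge c\sigma\sqrt{kB/\nu}.\tag{5}$$

**Step 5: conclusion.** If $x\ge1$, then $B\ge c\nu$ and $\rho\le\sigma\le\epsilon$, so (5) gives $\epsilon\ge c\sigma\sqrt k$.

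If $x<1$, then $\tau\ge\sigma$ and $B/\nu\ge c\sigma^2/\tau^2$. Now (5) gives $\epsilon\rho=\tau\max\{\epsilon,\rho\}\ge c\sigma^2\sqrt k$.

In both cases $\epsilon\ge c\sigma\sqrt{I(x)}$. The failure probability was averaged over the prior, so some fixed $q$ attains it. ∎

## B Proof of the upper bound

Here $\tilde O$ hides powers of $\log(2SAHK/\delta)$, and $O_*$ hides polynomials in $S,A,H,1/d_m$ and $1/\delta$.

For $x\ge K'^{-1/2}$, we construct a learner with radius $\tilde O(\sigma/x)$ and error $\tilde O(\sigma\sqrt{I(x)})$. This suffices. Indeed $I(\Lambda x)\le\Lambda^2I(x)$ for $\Lambda\ge1$, so increasing $x$ absorbs the logarithms in the radius. Smaller values of $x$ can be replaced by $K'^{-1/2}$.

### B.1 From estimates to policies

For each pair define a positive definite matrix $\Sigma^0_{s,a}$ and weights $\omega_t$ by
$$\|f\|_{s,a}^2=f^\top\Sigma^0_{s,a}f=\operatorname{Var}_{P^0_{s,a}}(f)+\frac{\|f\|_2^2}{SH},\qquad\omega_t(s,a)=\sum_b\frac Hb\|D_t^b\|_{s,a}.$$

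**Lemma B.1.** Let $\eta\le\zeta\le1/\operatorname{poly}(H)$. Suppose a kernel $P'$ satisfies, at every pair and stage,
$$\|P'_{s,a}-P^0_{s,a}\|_1\le\zeta,\qquad|y_h-P'U_{H-h}|\le\eta\,\omega_{H-h}+\zeta^2.$$
Under $P'$, the policy computed from (1) has suboptimality at most $C\eta H^{3/2}\log(2H)+\operatorname{poly}(H)\zeta^2$ from every state and stage.

*Proof.* Write $V'$ for values under $(P',r)$ and $\tilde V$ for values under $P^0$ and (1). For every policy, both are within $\operatorname{poly}(H)\zeta$ of its values under $(P^0,r)$.

Let $\pi$ be either the returned policy or the optimal policy for $P'$. Then $\pi$ is at most $1$-suboptimal under $(P^0,r)$ from every state and stage, and $\|V'^\pi_{h+1}-U_{H-h}\|_\infty\le\operatorname{poly}(H)\zeta$.

Along the trajectory of $\pi$ under $P^0$, Lemma 4.2 and Cauchy–Schwarz give
$$\mathbb E\sum_h\|U_{H-h}-U_{H-h-\ell}\|_{s_h,a_h}\le\ell\sqrt{5H}.$$
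The triangle inequality gives $\|D_t^b\|_{s,a}\le\frac2b\sum_{\ell<4b}\|U_t-U_{t-\ell}\|_{s,a}$. Consequently,
$$\mathbb E\sum_h\omega_{H-h}(s_h,a_h)\le36H^{3/2}\log_2(2H).$$
The Bellman equations give
$$V'^\pi_{h_0}-\tilde V^\pi_{h_0}=\mathbb E\sum_{h\ge h_0}\Big[(P'-P^0)(V'^\pi_{h+1}-U_{H-h})+P'U_{H-h}-y_h\Big](s_h,a_h).$$
So $|V'^\pi_{h_0}-\tilde V^\pi_{h_0}|$ obeys the claimed bound for both policies. The returned policy maximizes $\tilde V$, which finishes the proof. ∎

### B.2 Gaussian approximation

Let $J=\lceil\log_2S\rceil+3$, and let $R\le\sqrt S+1$ be the integer chosen in B.3. Split the non-pilot episodes into $JR$ batches of equal size $n'$, assigning leftovers to the pilot. Let $X^j$ be the empirical kernel of batch $j$, plus independent $N(0,\kappa^2/n')$ noise in every entry, where $\kappa=n^{-1/10}$.

For one episode, let $\mathbf e_s$ denote the basis vector of $s$ and put
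$$\Xi_{s,a}=\frac1{Hd^\mu(s,a)}\sum_h\mathbf 1\{(s_h,a_h)=(s,a)\}(\mathbf e_{s_{h+1}}-P_{s,a}).$$
The summands are martingale differences. Hence $\Xi$ is centered, with block-diagonal covariance. Its blocks are $\Sigma_{s,a}/(Hd^\mu(s,a))$, where $f^\top\Sigma_{s,a}f=\operatorname{Var}_{P_{s,a}}(f)$.

For any sample, with empirical kernel $\check P$ and counts $N_{s,a}$, the episode average $\bar\Xi$ satisfies
$$\check P_{s,a}-P_{s,a}-\bar\Xi_{s,a}=\Big(1-\frac{N_{s,a}}{\mathbb EN_{s,a}}\Big)(\check P_{s,a}-P_{s,a}).$$
The last factor has norm at most $2\|\bar\Xi_{s,a}\|+4|1-N_{s,a}/\mathbb EN_{s,a}|$. By Cauchy–Schwarz, the right side has expected norm $O_*(1/n')$ for a sample of $n'$ episodes. Markov's inequality now shows that, with probability $1-\delta/4$,
$$\|P^0-P\|+\|P^0-\widehat P\|=O_*(n^{-1/3}),\qquad\Big\|\widehat P-\frac1{JR}\sum_jX^j\Big\|=O_*(n^{-3/5}).\tag{6}$$

For a standard Gaussian $G$ and any Borel set $E$, the map $z\mapsto\mathbb P(z+\kappa G\in E)$ has first and third directional derivatives $O(\kappa^{-1})$ and $O(\kappa^{-3})$. The first bound removes the remainder above. The third lets us replace the vectors $\Xi$ by Gaussians one at a time, as in Lindeberg's proof of the central limit theorem.

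At a total variation cost of $O_*(\kappa^{-3}n^{-1/2})\le\delta/4$, we may therefore take the rows $X^j_{s,a}$ to be independent Gaussians, independent of the pilot. Their means are $P_{s,a}$. When the pilot satisfies its bound in (6), their covariances satisfy
$$\frac1{n'}\Big(\frac{\Sigma_{s,a}}{Hd^\mu(s,a)}+\kappa^2\mathbf I\Big)\preceq\frac{2JR}{nHd_m}\Sigma^0_{s,a}.$$

### B.3 Answering the queries of one row

Fix a pair. Condition on the pilot, the designer's coins, and all variables of the other rows. This row's queries are then functions of its own earlier answers.

Multiply the row by $\sqrt{nHd_m}\,(\Sigma^0_{s,a})^{-1/2}$. In these coordinates $X^j=\vartheta+Z^j$, with $\operatorname{Cov}(Z^j)\preceq2JR\,\mathbf I$. Represent a piece $D$ at scale $b$ by
$$v=\frac bH\cdot\frac{(\Sigma^0_{s,a})^{1/2}D}{\|D\|_{s,a}},\qquad\|v\|_2=\frac bH,$$
with $v=0$ if $D=0$. If every query is answered within $\Delta$, rescaling and summing gives $y_h$ within $\Delta\,\omega_{H-h}/\sqrt{nHd_m}$. There are at most $2KH$ queries, and summing over scales gives
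$$\sum\|v\|_2^2\le2K,\qquad\sum\min\{1,x^2\|v\|_2^2\}\le4K\min\{H,x\}.\tag{7}$$

Choose the parameters as follows.

| Case | Range | $R$ | $\lambda$ | $\tau$ |
|---|---|---|---|---|
| (a) | $x\ge1$ | $1$ | $1$ | $1/x$ |
| (b) | $K'^{-1/4}\le x<1$ | $\lceil x^{-2}\rceil$ | $1/R$ | $\sqrt R$ |
| (c) | $K'^{-1/2}\le x<K'^{-1/4}$ | $\lceil K'x^2\rceil$ | $0$ | $\sqrt R$ |

Let bars denote averages over the first $J$ batches, and let $\xi$ be a fresh standard normal variable.

- In case (a), answer $\langle v,\bar X\rangle+\tau\xi$.
- In cases (b) and (c), run Lemma D.1, rescaled, on $X^1,\dots,X^J$. Answer $\langle v,X^1+F_1-\lambda\bar F\rangle+\tau\xi$.

Given the noise variables, the second answer depends only on $X^1$ and the $F_j$, as Lemma D.1 requires. In every case the answer equals
$$\langle v,\vartheta\rangle+\lambda\langle v,\bar Z\rangle+e+\tau\xi .$$
The bounds below hold for all queries together, with probability $1-\delta/(4SA)$. We have $e=0$ in case (a). In the other cases, Lemma D.1 gives $|e|=\tilde O(\sqrt R)\|v\|_2$.

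Apply Lemma D.2 to $\bar Z/\sqrt{2R}$, with $\gamma=\lambda\sqrt{2R}/\tau$ and errors $e/\tau$. Using (7) and the direct bound $\|\bar Z\|_2=\tilde O(\sqrt{RS})$, we obtain
$$|\langle v,\bar Z\rangle|=\begin{cases}\tilde O(\sqrt{I(x)})&\text{in (a)},\\ \tilde O(\sqrt{RK'})&\text{in (b) and (c)}.\end{cases}$$

The average of all $JR$ batches is $\vartheta+\bar Z/R+Z'$. In case (a), $Z'=0$. Otherwise $Z'$ is independent of the interaction and has covariance at most $2\mathbf I$, so $|\langle v,Z'\rangle|=\tilde O(1)$. The errors of the answers, up to logarithms, are therefore:

| Case | Against $\vartheta$ | Against the average of all batches |
|---|---|---|
| (a) | $\sqrt{I(x)}$ | $1/x$ |
| (b) | $\sqrt{K'/R}+\sqrt R$ | $\sqrt R$ |
| (c) | $\sqrt R$ | $\sqrt{K'/R}+\sqrt R$ |

In each case these are $O(\sqrt{I(x)})$ and $O(1/x)$ respectively.

### B.4 Proof of Theorem 4.1

Take a union bound over the rows, return to the actual data law, and intersect with (6). Apply Lemma B.1 twice with $\zeta=O_*(n^{-3/10})$:

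- for $P'=P$, take $\eta=\tilde O\big(\sqrt{I(x)/(nHd_m)}\big)$;
- for $P'=\widehat P$, take $\eta=\tilde O\big(1/(x\sqrt{nHd_m})\big)$.

The true and empirical suboptimalities are $\tilde O(\sigma\sqrt{I(x)})$ and $\tilde O(\sigma/x)$, each plus $O_*(n^{-3/5})$. The assumption on $n$ makes the last term smaller than $\sigma\min\{1,1/x\}$. ∎

## C Proof for exact planning (Theorem 5.1)

Use the instance of A.1 with $m=1$, uniform $q$, and $k$ the largest power of two not exceeding $S/4$. Change $\mu$ at the leaves: play $+1$ at stage 1, play $-1$ at stage 2, and afterwards play a uniform *stay* action. All occupancies remain at least $d_m$.

Fix a leaf. Let $n_1,n_2$ count its trials of the actions $+1,-1$, and let $Y_1,Y_2$ count the entries into the cycles. The number of arrivals from the root is exactly
$$n_2-n_1+Y_1.\tag{8}$$

**Step 1: reading the fractions.** Give the cycles reward $1/2$. At each leaf, give *stay* reward $0$, one tested entry action reward $-z/2$, and the other entry action reward $-1/2$. The threshold $z\in[0,1]$ may differ between leaves.

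At stage $H-1$, the tested action has empirical value $(Y_i/n_i-z)/2$, and the best alternative has value $0$. An exactly optimal policy thus certifies either $Y_i/n_i\ge z$ or $Y_i/n_i\le z$, at all leaves at once.

Distinct fractions with denominators at most $n$ differ by at least $n^{-2}$. Binary search therefore finds both fractions at every leaf within $4\log_2n+4$ tasks.

**Step 2: recovering the counts.** By Hoeffding's inequality, with probability $0.999$ every $n_i$ is within $n^{0.6}$ of its known mean and is at least $n/(2S)$.

Given $n_i$, the count $Y_i$ is binomial with parameter $1/L$. For a unimodal integer law, the masses of two residue classes differ by at most the largest atom. Hence
$$\mathbb P(d\text{ divides }Y_i\mid n_i)\le1/d+O\big(\sqrt{SH/n}\big).$$
The integer $n_i$ has $O(n^{0.1})$ divisors. A union bound shows that, with probability $0.999$, every $\gcd(Y_i,n_i)$ is at most $n^{0.3}$.

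Every reduced denominator is then at least $n^{0.7}/(2S)>2n^{0.6}$. Only one of its multiples lies within $n^{0.6}$ of $\mathbb En_i$. The designer thus recovers all $n_i$ and $Y_i$, and obtains $\hat\theta$ from (8).

**Step 3: the last task.** Here $\theta=0$. Given $M\ge k$, we have $\mathbb E\hat\theta_j^2=1/(kM)$ and $\mathbb E\hat\theta_j^4\le4/(kM)^2$. Hölder and Paley–Zygmund give $\|\hat\theta\|_1\ge\frac14\sqrt{k/M}$ with probability at least $1/16$.

As in A.1, with probability $0.998$ every pair is observed, $\nu/2\le M\le2\nu$, and (3) holds. Apply Lemma A.2 with $u=\operatorname{sign}(\hat\theta)$ and $\Gamma=\frac14\sqrt{k/(2\nu)}$. With probability at least $1/16-0.004$, either some policy is not empirically optimal or the last one loses $\Omega(\sigma\sqrt S)$. ∎

## D Assisting lemmas

Norms in this appendix are Euclidean.

**Lemma D.1 (A chain of holdouts).** Let $X^j=\vartheta+Z^j\in\mathbb R^S$ for $j\le J=\lceil\log_2S\rceil+3$, where the $Z^j$ are independent centered Gaussians with covariance at most $\mathbf I$. Put $\Lambda=\log(12QJ^2/\delta)$.

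There is a procedure that updates vectors $F_1,\dots,F_J$ after each of $Q$ queries $v$, using only the $X^j$ and the queries, with the following guarantee. If each query is a function of $X^1$ and earlier values of the $F_j$, then with probability $1-\delta$, for all queries and all $j$,
$$|\langle v,Z^j+F_j\rangle|\le3J\sqrt{2\Lambda}\,\|v\|.$$

*Proof.* Take unit queries. Put $\beta=\sqrt{2\Lambda}$ and $G_j=X^j+F_j$, starting from $F_j=0$. While some $j<J$ has $|\langle v,G_j-G_{j+1}\rangle|\ge3\beta$, take the least such $j$. With $s$ the sign of that inner product, make a *move at level $j$*:
$$F_j\leftarrow F_j-2\beta sv,\qquad F_{j+1}\leftarrow F_{j+1}+\beta sv.$$
Expanding squares shows that the move lowers $\sum_i2^i\|G_i-\vartheta\|^2$ by at least $6\beta^22^j$. The loop therefore ends. If $m_i$ counts all moves at level $i$, then
$$\sum_j2^j\big(2\langle Z^j,F_j\rangle+\|F_j\|^2\big)\le-12\Lambda\sum_i2^im_i.\tag{9}$$

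Fix $j\ge2$ and condition on $X^1,\dots,X^{j-1}$. List the moves at levels $i\ge j-1$ in order, recording the query index, level and sign of each. This list determines $F_j$, because lower moves have priority and can be simulated. There are at most $(2QJ)^N$ lists of length $N$.

For fixed $F$ we have $\mathbb Ee^{-\langle Z^j,F\rangle-\|F\|^2/2}\le1$. Markov's inequality and a union bound give, with probability $1-\delta/3$ and for all $j\ge2$,
$$2\langle Z^j,F_j\rangle+\|F_j\|^2\ge-2\Lambda\sum_{i\ge j-1}m_i .$$
For $j=1$ the left side is at least $-\|Z^1\|^2$, which is at least $-5S\Lambda$ with probability $1-\delta/3$.

Substituting into (9) gives $12\sum_i2^im_i\le10S+8\sum_i2^im_i$. Hence $\sum_i2^im_i\le2.5S<2^{J-1}$, so $m_{J-1}=0$.

The run thus coincides with the run that never tests level $J-1$, whose queries are independent of $Z^J$. With probability $1-\delta/3$, all those queries satisfy $|\langle v,Z^J\rangle|\le\beta$. When the loop ends, adjacent levels differ by less than $3\beta$ in direction $v$, which proves the claim. ∎

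**Lemma D.2 (Overfitting through noisy answers).** Let $Z$ be a centered Gaussian vector with covariance at most $\mathbf I$. For $t\le Q$, a query $v_t$ is chosen as a function of the earlier observations, with $\|v_t\|\le\ell_t$ for fixed numbers $\ell_t$. The next observation is
$$o_t=\gamma\langle v_t,Z\rangle+e_t+\xi_t.$$
Here $\xi_t$ is fresh standard normal noise, and $e_t$ may depend on $Z$, other hidden variables and the past. Put $\mathcal I=\sum_t\min\{1,\gamma^2\ell_t^2\}$ and fix $E\ge0$. With probability $1-\delta$, either $\sum_te_t^2>E$ or
$$|\langle v_t,Z\rangle|\le C\|v_t\|\sqrt{\mathcal I+E+\log(3Q/\delta)}\quad\text{for all }t.$$

*Proof.* Absorbing the square root of the covariance into the queries only shortens them. We may therefore take $Z$ standard.

First let $e_t\equiv0$. The posterior after $t$ observations is $N(m_t,\Sigma_t)$, where
$$m_t=m_{t-1}+g_tu_t,\qquad\Sigma_t=\Sigma_{t-1}-u_tu_t^\top,\qquad u_t=\frac{\gamma\Sigma_{t-1}v_t}{\sqrt{1+\gamma^2v_t^\top\Sigma_{t-1}v_t}},$$
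and $g_t$ is standard normal given the earlier observations. Since $0\preceq\Sigma_{t-1}\preceq\mathbf I$, we have $\|u_t\|^2\le\min\{1,\gamma^2\ell_t^2\}$.

Put $A_t=2\mathbf I-\Sigma_t$, so that $\mathbf I\preceq A_t\preceq2\mathbf I$. A Gaussian integral and the Sherman–Morrison formula give
$$\mathbb E\big[e^{m_t^\top A_t^{-1}m_t/2}\mid o_{<t}\big]=\sqrt{1+u_t^\top A_{t-1}^{-1}u_t}\ e^{m_{t-1}^\top A_{t-1}^{-1}m_{t-1}/2}.$$
Hence $\mathbb Ee^{\|m_t\|^2/4}\le e^{\mathcal I/2}$. Also, $\langle v_t,Z-m_{t-1}\rangle$ is conditionally centered Gaussian with variance at most $\|v_t\|^2$. It follows that the event
$$\mathcal B=\Big\{\exists t:\ |\langle v_t,Z\rangle|>\|v_t\|\big(\sqrt{2\mathcal I+4z}+\sqrt{2z}\big)\Big\}$$
has probability at most $3Qe^{-z}$.

For general errors, set $e_t$ to zero from the first time the sum of squares would exceed $E$. This changes nothing when $\sum_te_t^2\le E$. Relative to the error-free process, the likelihood ratio is $\exp(\sum_t(e_t\xi_t-e_t^2/2))$, whose second moment is at most $e^E$. By Cauchy–Schwarz, $\mathbb P(\mathcal B)\le(3Qe^{E-z})^{1/2}$. Taking $z=E+\log(3Q/\delta^2)$ completes the proof. ∎
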